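# When Does the Discrete Mumford–Shah Model Have a Single Critical Point? Thresholds for Noisy Piecewise Constant Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete Mumford–Shah model with a convex edge penalization is nonconvex, yet the SL-PAM algorithm has been observed to reach the same value from very different starting points. We ask when the model has only one critical point. We consider a piecewise constant gray-level image with $N$ pixels, contours of length at most $N^{1/2+o(1)}$ and no tiny regions, in white Gaussian noise of variance $\alpha^2$. For a sufficiently large smoothing weight $\beta$, and with probability tending to one as $N\to\infty$, we prove that the critical point is unique and has the true contours whenever the edge weight $\lambda$ lies, with a fixed relative margin, in an explicit window $(\lambda_-,\lambda_+)$. For the $\ell_1$ penalization and a rectangle of contrast $h$ on a uniform background,
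$$\lambda_-=\tfrac{3\sqrt6}{16}\sqrt\beta\,\alpha^2\log N,\qquad \lambda_+=\frac{h^2}{18\beta}.$$
If $\beta=N^{o(1)}$, the lower constant is sharp for every admissible image: just below $\lambda_-$ there are at least $2^{N^{\Omega(1)}}$ local minimizers. The upper constant is sharp for the rectangle, and within a factor $64/25$ for every admissible two-valued image. The quadratic-$\ell_1$ penalization multiplies $\lambda_+/\lambda_-$ by up to $256/27$.

**Keywords** – Mumford–Shah, contour detection, nonconvex optimization, critical points, phase transition, SL-PAM.

## 1 Introduction

The Mumford–Shah functional [2] estimates an image and its contours together. Foare, Pustelnik and Condat [1] proposed a discrete version, D-MS, which for denoising data $z$ reads
$$\Psi(u,e)=\frac12\|u-z\|^2+\beta\|(1-e)\odot Du\|^2+\lambda\sum_{i\in\mathbb E}\sigma(e_i).\tag{1}$$
Here $D$ takes differences along the edges $\mathbb E$ of the pixel grid, and $\sigma$ promotes sparsity of the edge variable $e$. They introduced the SL-PAM algorithm and proved that it converges to a critical point.

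Their experiments suggest more. Runs from very different initializations end at the same value [1, Figure 4], the start $(z,\mathbf 1)$ performs best, and the quadratic-$\ell_1$ penalization $\sigma(e)=\max\{|e|,e^2/(4\epsilon)\}$ gives the best contours. This raises the question studied here: for which $(\beta,\lambda)$ does (1) have a single critical point, carrying the true contours?

**Related works.** Recovery results for Mumford–Shah energies mostly concern global minimizers. Blake and Zisserman [3] derived contrast thresholds by comparing energies, Richardson [4] proved convergence of the contours for a large fidelity weight, and Morini [5] certified minimality by calibrations. Nikolova [6] described the edges of local and global minimizers of nonconvex regularized least squares, in particular for scaled indicator data. For the Potts model, Fan and Guan [7] proved risk bounds at the level $\lambda\asymp\alpha^2\log N$ for points that are optimal under graph-cut expansion moves.

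The closest results covering all critical points require the data term to dominate the concavity of the penalty. Loh and Wainwright [8] obtain uniqueness and support recovery in sparse regression under such a condition. Varma et al. [9] bound the error of stationary points on graphs when the weak convexity modulus of the penalty is below $1/\|D\|^2$. For the convex penalizations of [1], the corresponding modulus is at least $6\beta$, so this condition fails by a factor of order $\beta$. For D-MS itself, Lucas et al. [10] select $(\beta,\lambda)$ numerically with Stein's risk estimate. We know of no earlier threshold for uniqueness of the critical point in this nonconvex regime.

We use several classical ideas: elimination of the edge variable [11], its interpretation as a network of fuses [12], the universal noise level $\alpha\sqrt{2\log N}$ [13], and summation of optimality conditions over level sets, as in total variation denoising (see e.g. [14]).

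**Contributions and outline.** For Gaussian denoising of piecewise constant images with large $\beta$, we 1) prove uniqueness of the critical point in an explicit window, 2) show that its lower end is the threshold for SL-PAM started at $(z,\mathbf 1)$, under stepsize restrictions, although the global minimizer stays correct down to a value smaller by a factor of order $\sqrt\beta$, and 3) construct spurious local minimizers below the window (for $\beta=N^{o(1)}$) and above it (for two-valued images).

Section 2 sets up the model and Section 3 contains the results. Section 4 compares the penalizations. The remaining proofs are in the Appendix.

## 2 Model and assumptions

**Problem 1.** *Let $(\mathbb V,\mathbb E)$ be the $\sqrt N\times\sqrt N$ nearest-neighbor grid and $D$ its incidence matrix, so that $\|D\|^2\le8$. Let $z=\bar u+n$ with $n\sim\mathcal N(0,\alpha^2I)$. Describe the critical points of (1).*

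The contour set is $K=\{i:(D\bar u)_i\ne0\}$. We orient its edges so that $h_i=(D\bar u)_i>0$, and set $h=\min_{i\in K}h_i$. The *regions* are the connected components of $(\mathbb V,\mathbb E\setminus K)$. We denote by $D_K$ and $D_\circ$ the rows of $D$ in $K$ and outside $K$.

**Assumption 1.**

*i) $1\le|K|\le N^{1/2+o(1)}$, every region has at least $\log N$ pixels, and $\max\bar u-\min\bar u\le N\alpha$.*

*ii) $\sigma:\mathbb R\to\mathbb R$ is convex and even, with $\sigma(0)=0$ and $\sigma'(0^+)=1$.*

No smoothness of the contours is required. For a region $\Omega$, let $\deg\Omega$ be the largest number of edges of $K$ meeting one pixel of $\Omega$. Define
$$\kappa=\max_{\Omega,\Omega'\text{ adjacent}}(\deg\Omega+\deg\Omega'),\qquad \kappa'=1+\max_\Omega\deg\Omega .$$
Then $\kappa'\le\kappa\le\frac85\kappa'$. For an axis-parallel rectangle with sides at least 2 inside a uniform background, $\kappa=\kappa'=3$.

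The penalization enters through $\sigma_1=\sigma'(1^-)$ and $\sigma_*=\max_{0\le e<1}(1-e)^3\sigma'(e^+)$. The two thresholds are
$$\lambda_-=\frac{3\sqrt6}{16\,\sigma_1}\sqrt\beta\,\alpha^2\log N,\qquad \lambda_+=\frac{h^2}{2\kappa^2\sigma_*\beta}.\tag{2}$$

We fix a margin $\delta\in(0,\frac12]$. The penalization is fixed, while $\bar u$, $\alpha$, $\beta$, $\lambda$ and the stepsizes are deterministic and may depend on $N$. "With high probability" (w.h.p.) refers to $N\to\infty$. "For large $\beta$" means for $\beta\ge\beta_0(\sigma,\delta)$. Constants in $\lesssim$ and $\asymp$ depend only on $\sigma$.

### 2.1 Eliminating the edges

We use the scales
$$a=\alpha\sqrt{2\log N},\quad \tau=\sqrt{\frac{\lambda}{2\beta}},\quad b=\Big(\frac{\lambda^2\sigma_1^2}{2\beta}\Big)^{1/4},\quad T=\sqrt{\frac{\lambda\sigma_1}2},\quad P=\sqrt{2\beta\lambda\sigma_*}.$$
They satisfy $\tau\asymp b\beta^{-1/4}$, $T=b(\beta/2)^{1/4}$, $P\asymp b\beta^{3/4}$, and
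$$\lambda/\lambda_-=(a_*/a)^2,\qquad\text{where } a_*=\tfrac43\,12^{1/4}\,b\in(2b,3b).\tag{3}$$
Let $\varphi(t)=\min_e\{\beta t^2(1-e)^2+\lambda\sigma(e)\}$, with minimizer $\hat e(t)$.

**Lemma 1.** *We have $\hat e(t)\in[0,1)$ and $1-\hat e(t)\le\sigma_1\tau^2/t^2$, and $\hat e(t)=0$ exactly when $|t|\le\tau$. The function $\varphi$ is $C^1$, with odd derivative $g(t)=2\beta(1-\hat e(t))^2t$. Moreover:*

*i) On $t>0$, $t^3g(t)$ is nondecreasing, at most $b^4$, and equal to $b^4/\sigma_1^2$ at $\tau$. For every $\eta>0$ it is at least $(1-\eta)b^4$ when $t\ge L_\eta\tau$, where $L_\eta$ depends only on $\eta$ and $\sigma$.*

*ii) $\max g=P$, attained at some $t_*\asymp\tau$.*

*iii) $g(t')-g(t)\ge-\frac6\beta(t'-t)$ for $t'\ge t\ge T$.*

The proof is given in Appendix 6.1. Since $\Psi$ is convex in $e$, its critical points are the pairs $(u,\hat e(Du))$ with $u$ critical for
$$J(u)=\tfrac12\|u-z\|^2+\sum_i\varphi((Du)_i).$$
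This condition can be written
$$u+D_\circ^\top g(D_\circ u)=z+\xi,\qquad \xi=-D_K^\top g(D_Ku).\tag{4}$$
Local minimizers of $J$ give local minimizers of $\Psi$, because $\Psi(u,e)\ge J(u)$ with equality at $e=\hat e(Du)$.

Evaluating (4) at the extrema of $u$ gives the *maximum principle*: on each region, $u$ lies between the extrema of $z+\xi$. This uses only that $g(t)$ has the sign of $t$.

**Definition 1.** *A critical point is* exact *if $|(Du)_i|\le\tau$ outside $K$ and $(Du)_i\ge T$ on $K$.*

At an exact point, $e=0$ outside $K$ and $e\ge1-1/\beta$ on $K$.

### 2.2 SL-PAM

Take stepsize parameters $c\ge16\beta$ and $d>0$, and an initialization in $\mathbb R^{\mathbb V}\times[0,1]^{\mathbb E}$. Set $\gamma=1/(1+c)$, $w^{[k]}=2\beta(1-e^{[k]})^2$ and $A_w=I+D^\top\mathrm{diag}(w)D$. For (1), SL-PAM is
$$u^{[k+1]}=(I-\gamma A_{w^{[k]}})u^{[k]}+\gamma z,\tag{5}$$
$$e_i^{[k+1]}=\operatorname*{argmin}_{e}\ \beta(Du^{[k+1]})_i^2(1-e)^2+\lambda\sigma(e)+\tfrac d2(e-e_i^{[k]})^2.\tag{6}$$
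For any weights in $[0,2\beta]$, we have $I\preceq A_w\preceq\gamma^{-1}I$, and $I-\gamma A_w$ has nonnegative entries and row sums $1-\gamma$.

**Lemma 2.** *Let $t=(Du^{[k+1]})_i$. In i) and ii), $d=0$ is allowed.*

*i) If $|t|\ge t_0>0$, and $w_i^{[k]}\le b^4/t_0^4$ or $d=0$, then $w_i^{[k+1]}\le b^4/t_0^4$.*

*ii) If $d\le\lambda$ and $\max\{|t|,\tau\}\le t_1$, then $w_i^{[k+1]}\ge b^4/(4\sigma_1^2t_1^4)$.*

*iii) The iterates are bounded, $e^{[k]}\in[0,1]^{\mathbb E}$, and all cluster points are critical.*

The proof is also in Appendix 6.1.

### 2.3 The noise

Let $\tilde n$ be $n$ minus its mean on each region. For a subset $S$ of a region, $\partial S$ is the set of edges outside $K$ with exactly one endpoint in $S$. Set $\nu_S=4$ if every pixel of $S$ has four incident edges outside $K$, and $\nu_S=1$ otherwise.

For $F\subset\mathbb E\setminus K$, let $G_F=A_w^{-1}$ with $w=0$ on $K\cup F$ and $w=2\beta$ elsewhere, and let $G=G_\emptyset$. These matrices are symmetric and stochastic, and they fix $\bar u$.

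**Lemma 3.** *There is a sequence $\varepsilon_N\to0$ such that, w.h.p., $\|n\|_\infty\le a$ and:*

*i) $\|\tilde n\|_{\ell^2(S)}\le\big((\nu_S/4)^{1/4}+\varepsilon_N\sqrt{|S|}\big)a$ for every connected subset $S$ of a region;*

*ii) $|\sum_S\tilde n|\le2a\sqrt{|S||\partial S|}$ for every subset $S$ of a region;*

*iii) $\|D_\circ Gn\|_\infty=\|D_\circ G\tilde n\|_\infty\le a/\sqrt\beta$;*

*iv) $\langle n,(G_F-G)n\rangle\le4a^2|F|$ for every $F\subset\mathbb E\setminus K$.*

The proof is given in Appendix 6.2. From now on we work on this event, with $N$ large.

## 3 Main results

### 3.1 Uniqueness of the critical point

**Theorem 1.** *Under Assumption 1, let $\beta$ be large and $(1+\delta)\lambda_-\le\lambda\le(1-\delta)\lambda_+$. Then w.h.p. $\Psi$ has exactly one critical point. It is exact, it is the global minimizer, and SL-PAM converges to it from every initialization.*

The constants have a simple interpretation. A pixel detached from a flat background by a jump $t$ needs a noise value of about $t+4b^4/t^3$, whose minimum over $t$ is $a_*$. The threshold $\lambda_-$ is reached when $a_*$ equals the largest noise value $a$. The threshold $\lambda_+$ is reached when $h=\kappa P$, where $P$ is the largest force that one edge can transmit.

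The work lies in excluding all other configurations, including saddle points and large cracks.

**Proposition 1.** *If $\beta$ is large and $\lambda\ge(1+\delta)\lambda_-$, every critical point with $D_Ku\ge T$ is exact.*

By Lemma 1-i) and (3), such a point satisfies
$$\|\xi\|_\infty\le4b^4/T^3\le b\beta^{-1/2},\qquad a\le(1+\delta)^{-1/2}a_*\le3b.$$
Subtract from $u$ the mean of $z$ on each region. The result $v$ has $D_\circ v=D_\circ u$ and solves
$$v+D_\circ^\top g(D_\circ v)=y:=\tilde n+\xi.\tag{7}$$
Let $M=\|v\|_\infty$. By symmetry we may suppose that $v_{x_0}=M$ for some pixel $x_0$. The proof has three steps: two successive bounds on $M$, and a comparison with the linear equation.

#### 3.1.1 Excluding amplitudes of order $b$

We prove that $M\le\mu b$, where $\mu=1/(17\sigma_1)$. Suppose otherwise. Fix $\eta\in(0,\frac18)$ such that
$$(1-8\eta)^{1/4}>(1+\delta)^{-1/2}+\eta.\tag{8}$$
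Put $s=\eta^2M$, and let $S$ be the component of $\{|v|>s\}$ containing $x_0$ in the graph $(\mathbb V,\mathbb E\setminus K)$. By Lemma 3-i),
$$\|y\|_{\ell^2(S)}\le(\nu_S/4)^{1/4}a+(3\varepsilon_N+\beta^{-1/2})\,b\sqrt{|S|}.\tag{9}$$

Let $\chi$ be nondecreasing and zero on $[-s,s]$, and let $f=\chi(v)1_S$. On an edge outside $K$ that meets $S$, we have $f=\chi(v)$ at both endpoints. Hence every term of the sum in
$$\langle y,f\rangle=\langle v,f\rangle+\sum_{i\notin K}g((Dv)_i)(Df)_i\tag{10}$$
is nonnegative.

First take $\chi(t)=\mathrm{sign}(t)1_{|t|>s}$. Then (10) gives $s\sqrt{|S|}\le\|y\|_{\ell^2(S)}$. Since $s\ge\eta^2\mu b$, it follows from (9), for large $\beta$ and $N$, that
$$|S|\le k_0:=36\eta^{-4}\mu^{-2},\qquad \|y\|_{\ell^2(S)}\le(\nu_S/4)^{1/4}(a+\eta a_*).\tag{11}$$

There are $\nu_S$ edge-disjoint paths, avoiding $K$ and of length at most $k_0$, which start at $x_0$ and stop at their first pixel outside $S$. If $\nu_S=4$, follow the four axis directions. If $\nu_S=1$, take a shortest path leaving $S$, which exists because the region has more than $k_0$ pixels.

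Now take $\chi(t)=\mathrm{sign}(t)(|t|-s)_+$. On one of the paths, consider the last pixel where $|v|\ge\eta M$, and call this absolute value $\ell$. On the subsequent edges, $|Dv|\le\ell+\eta M$, and the values $|Df|$ sum to at least $\ell-s$. As $|Df|\le|Dv|$, the edges with $|Dv|<L_\eta\tau$ contribute at most $k_0L_\eta\tau\le s$ to this sum for large $\beta$. By Lemma 1-i), the path therefore contributes to (10) at least
$$(1-\eta)b^4\frac{\ell-2s}{(\ell+\eta M)^3}\ \ge\ \frac{(1-\eta)(1-2\eta)}{(1+\eta)^3}\,\frac{b^4}{M^2}\ \ge\ (1-8\eta)\frac{b^4}{\|f\|^2}.$$
Here we used that $\ell/(\ell+\eta M)^3$ decreases on $[\eta M,M]$, and that $\|f\|\ge(1-\eta^2)M$.

Since $\langle v,f\rangle\ge\|f\|^2$ and $\min_{t>0}(t+B/t^3)=\frac43(3B)^{1/4}$, we obtain
$$\|y\|_{\ell^2(S)}\ge\|f\|+\frac{\nu_S(1-8\eta)b^4}{\|f\|^3}\ge(\nu_S/4)^{1/4}(1-8\eta)^{1/4}a_*.$$
This contradicts (8) and (11).

#### 3.1.2 Excluding intermediate amplitudes

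We prove that $M\le b\beta^{-1/5}$. Suppose that $m=M/b$ lies in $(\beta^{-1/5},\mu]$. Set $Q=36b^2/M$ and $\vartheta=Q/(2\beta)$. Lemma 3-ii) gives
$$\textstyle\sum_S\tilde n\le\frac M4|S|+Q|\partial S|\tag{12}$$
for every subset $S$ of a region. For $\tau\le t\le2M$, we have $g(t)\ge b^4/(8\sigma_1^2M^3)\ge Q$ by the choice of $\mu$. Consequently
$$g(t)\ge\min\{2\beta t,Q\}\qquad\text{for all }t\le2M.\tag{13}$$

In the region of $x_0$, consider the increasing sets
$$S_j=\{x:\ v_x-\vartheta|x-x_0|_1\ge M-2j\vartheta\},\qquad 0\le j\le j_0:=\lfloor M/(4\vartheta)\rfloor .$$
They contain $x_0$. On $S_j$ we have $v\ge M/2$ and $|x-x_0|_1\le2j$.

Let $j<j_0$, and let an edge of $\partial S_j$ join $x\in S_j$ to $x'$. Then $v_x-v_{x'}>-\vartheta$, so $g(v_x-v_{x'})\ge-Q$ by (13). If $x'\notin S_{j+1}$, then $v_x-v_{x'}>\vartheta$, so $g(v_x-v_{x'})\ge Q$. Summing (7) over $S_j$, and using (12) and $\|\xi\|_\infty\le M/8$, we get
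$$\tfrac M2|S_j|+Q|\partial S_j|-8Q|S_{j+1}\setminus S_j|\le\tfrac{3M}8|S_j|+Q|\partial S_j|.$$
Thus $|S_{j+1}|\ge(1+m^2/2304)|S_j|$. Since $j_0=\lfloor\beta m^2/72\rfloor$,
$$(1+m^2/2304)^{j_0}\le|S_{j_0}|\le(4j_0+1)^2\le\beta^2 .$$
The logarithm of the left side is $\gtrsim\beta m^4\ge\beta^{1/5}$, which is impossible for large $\beta$.

#### 3.1.3 Comparison with the linear equation

Let $v'=Gy$. By Lemma 3-iii), $\|D_\circ v'\|_\infty\le5b/\sqrt\beta\le\tau$. Hence $v'$ also solves (7), and $\|g(D_\circ v')\|_\infty\le10b\sqrt\beta$.

On an edge outside $K$, let $t$ and $t'$ be the differences of $v$ and $v'$. We claim that $(g(t)-g(t'))(t-t')\ge0$. For $|t|\le\tau$, this follows from linearity of $g$. For $\tau<|t|\le2M$, it follows from $|t|>|t'|$ and
$$|g(t)|\ge b\beta^{3/5}/(8\sigma_1^2)\ge10b\sqrt\beta\ge|g(t')|.$$
Subtracting the two equations and testing with $v-v'$ gives $\|v-v'\|^2\le0$. So $\|D_\circ u\|_\infty\le\tau$, which proves Proposition 1. □

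*Proof of Theorem 1.* At any critical point, $|\xi|\le P\deg\Omega$ on the region $\Omega$. The maximum principle gives $D_Ku\ge h-2a-\kappa P$. The condition $\lambda\le(1-\delta)\lambda_+$ implies $h\ge(1+\delta/2)\kappa P$. Therefore $D_Ku\ge\delta P-6b\ge T$ for large $\beta$, and the point is exact by Proposition 1.

If $u$ and $u'$ are exact critical points, subtract their equations and test with $u-u'$. Lemma 1-iii) yields
$$\|u-u'\|^2\le\tfrac6\beta\|D_K(u-u')\|^2\le\tfrac{48}\beta\|u-u'\|^2,$$
so $u=u'$. A global minimizer exists by coercivity, and convergence follows from Lemma 2-iii). □

### 3.2 The global minimizer and the start $(z,\mathbf 1)$

We now consider the wider range
$$C_0a^2\le\lambda\le h^2/C_0,\tag{14}$$
where $C_0=C_0(\sigma,\delta)$ is a large constant. Its endpoints do not depend on $\beta$.

**Theorem 2.** *Under Assumption 1, let $\beta$ be large and assume (14). The following hold w.h.p.*

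*i) The global minimizer of $\Psi$ is unique and exact.*

*ii) If $\lambda\ge(1+\delta)\lambda_-$, SL-PAM started at $(z,\mathbf 1)$ converges to it.*

*iii) If $\lambda\le(1-\delta)\lambda_-$, $c=N^{o(1)}$ and $d\le\lambda$, then SL-PAM started at $(z,\mathbf 1)$ keeps false contours forever: at least $N^{\delta/3}$ edges outside $K$ satisfy $e_i^{[k]}\ge1-(24\beta)^{-1/2}$ for all $k$.*

The proof is given in Appendices 6.3 and 6.4. Thus below $\lambda_-$ the algorithm can fail while the model is still correct. Above $\lambda_+$, the start $(z,\mathbf 1)$ continues to succeed up to $\lambda\asymp h^2$.

### 3.3 Sharpness of the window

**Theorem 3.** *Under Assumption 1, let $\beta$ be large. The following hold w.h.p.*

*i) If $\beta=N^{o(1)}$ and $\delta\lambda_-\le\lambda\le(1-\delta)\lambda_-$, then $\Psi$ has at least $2^{N^{\delta/3}}$ local minimizers.*

*ii) If $\bar u$ takes two values, (14) holds and $\lambda\ge(1+\delta)(\kappa/\kappa')^2\lambda_+$, then $\Psi$ has a local minimizer with $|(Du)_i|<t_*$ on some edge of $K$. This minimizer is neither exact nor global.*

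The proof is given in Appendices 6.4 and 6.5. In particular, both constants in (2) are sharp when $\beta=N^{o(1)}$, the image is two-valued and $\kappa=\kappa'$.

## 4 Choice of the penalization

By (2), $\lambda_-<\lambda_+$ is equivalent to
$$\frac{h^2}{\alpha^2\log N}>\frac{3\sqrt6}{8}\,\kappa^2\,\frac{\sigma_*}{\sigma_1}\,\beta^{3/2}.\tag{15}$$
The three penalizations tested in [1] behave differently.

- **The $\ell_0$ pseudo-norm** is outside Assumption 1 and has no uniqueness window. Its subdifferential at 0 is $\mathbb R$, so every $e\in\{0,1\}^{\mathbb E}$, paired with the minimizer of $\Psi(\cdot,e)$, is critical.

- **The $\ell_1$ norm** has $\sigma_1=\sigma_*=1$ and $t_*=\tau$. The minimizer in Theorem 3-ii) then has $e_i=0$ on a true contour edge.

- **The quadratic-$\ell_1$ penalization** coincides with $\ell_1$ on $[-1,1]$ if $\epsilon\ge\frac14$. For $\epsilon<\frac14$, we have $\sigma_1=1/(2\epsilon)$. Since $e(1-e)^3$ has maximum $27/256$ at $e=\frac14$, we find $\sigma_*=\max\{1,27/(512\epsilon)\}$ and
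$$\frac{\sigma_1}{\sigma_*}=\min\Big\{\frac1{2\epsilon},\frac{256}{27}\Big\}.$$

Thus, in (15), the quadratic-$\ell_1$ penalization tolerates a noise variance up to $256/27$ times larger than the $\ell_1$ norm does, a gain of about 9.8 dB. The full gain is reached exactly when $\epsilon\le27/512$.

## 5 Conclusion

For noisy piecewise constant images and large $\beta$, D-MS has an explicit parameter window in which nonconvexity creates no additional critical point. This gives a mechanism for the insensitivity to initialization reported in [1], for the advantage of the start $(z,\mathbf 1)$, and for the benefit of the quadratic-$\ell_1$ penalization.

The results are asymptotic. The constant $\beta_0$ produced by our proof is far above the values used in [1], so we do not certify those particular runs. The exact upper constant remains open when $\kappa\ne\kappa'$ or when the image takes more than two values. Blur and Poisson noise are not treated.

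## 6 Appendix

### 6.1 Proofs of Lemmas 1 and 2

Let $d\ge0$ and $e\in[0,1]$. The minimizer $e^+$ in (6) is unique and satisfies
$$(2\beta t^2+d)(1-e^+)=d(1-e)+\lambda\rho,\qquad\rho\in\partial\sigma(e^+).\tag{16}$$
Comparing the two sides excludes $e^+<0$ and $e^+\ge1$. Hence $\rho\le\sigma_1$, and $\rho\ge1$ unless $e^+=0$.

For $d=0$, (16) reads $(t/\tau)^2=\rho/(1-\hat e)$. The right side increases continuously and strictly from 0 to $\infty$ along the part of the graph of $\partial\sigma$ where $0\le \hat e<1$ and $\rho\ge0$. So $\hat e$ and $\rho$ are continuous nondecreasing functions of $|t|/\tau$. We have $(\hat e,\rho)=(0,1)$ at $|t|=\tau$, $\hat e>0$ beyond it, and $\rho\to\sigma_1$ at infinity. Danskin's theorem gives $\varphi'=g$, and substitution gives
$$t^3g(t)=b^4\rho^2/\sigma_1^2,\qquad g(t)^2=2\beta\lambda\,\rho\,(1-\hat e)^3.$$
This proves Lemma 1-i) and ii). For iii), use $g(t')\ge g(t)(t/t')^3\ge g(t)-3g(t)(t'-t)/t$ and $g(t)/t\le b^4/T^4=2/\beta$.

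In Lemma 2-i), the bound $w\le b^4/t_0^4$ means $1-e\le\lambda\sigma_1/(2\beta t_0^2)$, and the claim follows from (16). In ii), either $e^+=0$ or $1-e^+\ge\lambda/(2\beta t_1^2+\lambda)$. In both cases $1-e^+\ge\tau^2/(2t_1^2)$, which is the claim.

For iii), we follow the sufficient decrease argument of [1]. One iteration lowers the coercive function $\Psi$ by at least $\frac1{2\gamma}\|u^{[k+1]}-u^{[k]}\|^2+\frac d2\|e^{[k+1]}-e^{[k]}\|^2$. The iteration map is continuous, so cluster points are fixed points, and hence critical. □

### 6.2 Proof of Lemma 3

We use Gaussian concentration [15, Theorem 5.6]: a 1-Lipschitz function of $n$ exceeds its mean by $\alpha t$ with probability at most $e^{-t^2/2}$. The bound $\|n\|_\infty\le a$ follows from the usual Gaussian tail estimate. Note that $\tilde n$ is an orthogonal projection of $n$.

i) At most $16^k$ connected sets of size $k$ contain a given pixel, since each is covered by a walk of length $2(k-1)$. A set with $\nu_S=1$ contains one of at most $N'=2|K|+4\sqrt N=N^{1/2+o(1)}$ exceptional pixels. For $\nu_S=4$, take $N'=N$. The norm $\|\tilde n\|_{\ell^2(S)}$ has mean at most $\alpha\sqrt k$. Choose $t=\sqrt{2\log N'}+(\log N)^{1/4}+3\sqrt k$. The total failure probability is at most $e^{-\sqrt{\log N}/2}\sum_k(16e^{-9/2})^k$, which tends to 0.

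ii) If $\partial S$ is empty, the sum vanishes. At most $2(2N)^k$ sets have $|\partial S|=k\ge1$, and each violates the bound with probability at most $2N^{-4k}$.

iii) The matrix $G$ fixes functions that are constant on regions, which gives the equality. Also $\|D_\circ G\|^2\le\max_{s\ge0}s/(1+2\beta s)^2=1/(8\beta)$. So each entry violates the bound with probability at most $2N^{-8}$.

iv) We have $0\preceq G_F-G\preceq I$, with rank at most $k=|F|$. Thus $\langle n,(G_F-G)n\rangle^{1/2}$ is 1-Lipschitz with mean at most $\alpha\sqrt k$. For large $N$, it exceeds $2a\sqrt k$ with probability at most $N^{-2k}$. There are at most $(2N)^k$ choices of $F$. □

### 6.3 Proof of Theorem 2-i) and ii)

Set $\xi_0=32b^4/h^3$. Under (14), $a\le\sqrt{\lambda/C_0}\le h/C_0$ and $\beta\xi_0\le16\sigma_1^2C_0^{-3/2}\sqrt\lambda$. For large $C_0$, therefore,
$$a+4\xi_0\le\frac h8,\quad \frac a{\sqrt\beta}+2\xi_0\le\tau,\quad \lambda\sigma_1\le\frac{h^2}{512},\quad 8a^2+272\beta^2\xi_0^2\le\frac\lambda4.\tag{17}$$
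In particular, $T\le h/2$.

*An exact critical point.* If $\|\xi\|_\infty\le\xi_0$, then $\|G(z+\xi)-\bar u\|_\infty\le h/8$, so $D_KG(z+\xi)\ge3h/4$. By Lemma 1-i), the map $\xi\mapsto-D_K^\top g(D_KG(z+\xi))$ preserves this cube. Let $\xi$ be a fixed point, given by Brouwer's theorem, and put $y=z+\xi$ and $u^*=Gy$. Lemma 3-iii) and (17) give $\|D_\circ u^*\|_\infty\le\tau$. Hence $u^*$ solves (4) and is exact.

*Global minimality.* For $s\ge3h/4$ and all $t$,
$$\varphi(t)\ge\varphi(s)+g(s)(t-s)-\tfrac1{32}(t-s)^2.$$
For $t\ge h/2$, this follows from Lemma 1-iii). For $t<h/2$, the right side is nonpositive, since $\varphi(s)\le\lambda\sigma_1\le h^2/512$.

Given $u$, let $F$ be the set of edges outside $K$ where $|Du|>\tau$. On these edges $\varphi\ge\lambda/2$. Define
$$q_F(u)=\tfrac12\|u-y\|^2+\beta\sum_{i\notin K\cup F}(Du)_i^2.$$
Applying the preceding inequality on $K$ gives
$$J(u)-J(u^*)\ge q_F(u)-q_\emptyset(u^*)+\tfrac\lambda2|F|-\tfrac14\|u-u^*\|^2.\tag{18}$$
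If $F$ is empty, the right side is at least $\frac14\|u-u^*\|^2$.

Otherwise let $u_F=G_Fy$, the minimizer of $q_F$, and let $\Delta=\langle y,(G_F-G)y\rangle$. Then
$$q_F(u)-q_\emptyset(u^*)\ge\tfrac12\|u-u_F\|^2-\tfrac12\Delta,\qquad\|u_F-u^*\|^2\le\Delta.$$
So the right side of (18) is at least $\frac\lambda2|F|-\Delta$.

With $\Lambda=2\beta D_F^\top D_F$, the resolvent identity gives $G_F-G=G\Lambda G+G\Lambda G_F\Lambda G$. Since $\|D_FG\xi\|^2\le4\xi_0^2|F|$, we obtain $\langle\xi,(G_F-G)\xi\rangle\le136\beta^2\xi_0^2|F|$. Together with $(G_F-G)\bar u=0$, Lemma 3-iv) and (17), this gives $\Delta\le\lambda|F|/4$. Hence $J(u)>J(u^*)$, proving i).

*Convergence.* We show by induction that $\|u^{[k]}-\bar u\|_\infty\le h/8$ and that $w_i^{[k]}\le16b^4/h_i^4$ on $K$. Both hold at $k=0$. Under these bounds, $|w_i^{[k]}(Du^{[k]})_i|\le\xi_0$ on $K$. Treating these edges as a source term in (5), we get
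$$\|u^{[k+1]}-\bar u\|_\infty\le(1-\gamma)h/8+\gamma(a+4\xi_0)\le h/8.$$
Lemma 2-i), with $t_0=h_i/2$, propagates the weight bound.

Every cluster point is therefore critical with $D_Ku\ge T$, and is exact by Proposition 1. The proof of Theorem 1 shows that there is at most one exact critical point. This proves ii). □

### 6.4 Proof of Theorems 2-iii) and 3-i)

Let $\theta=\lambda/\lambda_-\le1-\delta$ and $c=N^{o(1)}$. For Theorem 3-i), choose $c=16\beta$. By (3), $b^4=\frac{27}{1024}\theta^2a^4$. Fix a small $\eta=\eta(\sigma,\delta)$, and set
$$t_0=\tfrac34\sqrt{1-\delta}\,a,\qquad \bar w=\frac{b^4}{t_0^4}\le\min\Big\{\frac1{12},\frac{\theta^2}3\Big\},\qquad W=\frac{b^4}{4\sigma_1^2(6\eta a)^4}\asymp\frac{\theta^2}{\eta^4}.$$
For large $\beta$, we have $\tau\le6\eta a$.

*Sites.* Let $R=\lceil c\log^2N\rceil=N^{o(1)}$. The grid contains $N^{1-o(1)}$ disjoint squares of side $2R+3$ on which $\bar u$ is constant. Call the center $x$ of such a square a *site* if $n_x\ge\sqrt{1-\delta/2}\,a$ and $|n|\le\eta a/2$ on the rest of the square. These events are independent, each of probability $N^{-1+\delta/2-o(1)}$. Hence w.h.p. there are at least $N^{\delta/3}$ sites.

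*Traps.* Let $\mathcal C=[\min\bar u-2a,\max\bar u+2a]^{\mathbb V}$. The update (5) maps $\mathcal C$ into its interior. Fix a site $x$, and subtract a constant so that $\bar u_x=0$. Then $\|u\|_\infty\le H:=N\alpha+2a$ on $\mathcal C$. Put
$$B=\{y:|y-x|_\infty\le R\},\qquad\psi_y=\eta a+H(1-\gamma)^{R+1-|y-x|_\infty}.$$
We define two compact subsets of $\mathcal C$. Both require a decomposition
$$u=v+p\ \text{ on }B',\qquad |v|\le\psi,\qquad\|p\|\le\eta a.\tag{19}$$

- In the *detached* trap, $B'=B\setminus\{x\}$, and we also require $t_0+3\eta a\le u_x\le2a$.
- In the *attached* trap, used only when $\theta\ge\delta$, $B'=B$.

On the inner part of $B'$, where $|y-x|_\infty\le R/2$, we have $\psi\le2\eta a$ and hence $|u|\le3\eta a$. In particular, the two traps are disjoint.

Call weights $w\in[0,2\beta]^{\mathbb E}$ *admissible* for a trap if $w\ge W$ on the edges within the inner part of $B'$ and, in the detached case, $w\le\bar w$ on the four edges at $x$.

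**Lemma 4.** *With admissible weights, (5) maps each trap into its interior.*

*Proof.* Let $A'$ be $A_w$, with the four weights at $x$ set to zero in the detached case. On $B'$, the update is
$$u^+=(I-\gamma A')u+\gamma(n'+\zeta),$$
where $n'$ is $n$ with its entry at $x$ set to zero. In the attached case, $\zeta=n_x1_{\{x\}}$ and $\|\zeta\|_1\le a$. In the detached case, $\zeta_y=w_{xy}(u_x-u_y)$ at the four neighbors of $x$, and $\|\zeta\|_1\le12\bar wa\le4\theta^2a$.

Extend $v$ by $u$ and $p$ by 0 outside $B'$. On $B'$, define
$$v^+=(I-\gamma A')v+\gamma n',\qquad p^+=(I-\gamma A)p+\gamma\zeta,$$
where $A$ is the principal submatrix of $A'$ on $B'$. Then $u^+=v^+ +p^+$.

We have $|v|\le\psi$ also at the outer neighbors of $B$. Moreover, $(1-\gamma)\psi_{y'}\le\psi_y-\gamma\eta a$ whenever $y'$ equals or neighbors $y$. Hence $|v^+|<\psi$ on $B'$.

Since $I\preceq A\preceq\gamma^{-1}I$,
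$$\|p^+\|^2\le\|p\|^2-\gamma\langle p,Ap\rangle+\gamma\langle\zeta,A^{-1}\zeta\rangle\le(1-\gamma)\|p\|^2+\gamma\langle\zeta,A^{-1}\zeta\rangle.\tag{20}$$
We claim that $(A^{-1})_{yy}\le5W^{-2/3}$ on the support of $\zeta$. This is clear if $W\le1$. Otherwise let $L=\lceil W^{1/3}\rceil$, which is bounded as $N\to\infty$. The inner part of $B'$ contains an $L\times L$ square with corner $y$. For any $f$, some pixel of this square has $|f|\le\|f\|/L$, and it is joined to $y$ by at most $2L$ edges of weight at least $W$. Cauchy–Schwarz gives
$$f_y^2\le(L^{-2}+2L/W)\langle f,Af\rangle\le5W^{-2/3}\langle f,Af\rangle,$$
which proves the claim.

In both cases it follows that
$$\langle\zeta,A^{-1}\zeta\rangle\le5W^{-2/3}\|\zeta\|_1^2\lesssim\delta^{-4/3}\eta^{8/3}a^2.$$
This is at most $\eta^2a^2$ for small $\eta$, so (20) gives $\|p^+\|\le\eta a$.

Finally, in the detached case, $u_x^+$ is a convex combination of $n_x$, $u_x$ and the four neighboring values. Hence $u_x^+<2a$. The four weights sum to at most $1/3$, so
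$$u_x^+-(t_0+3\eta a)\ge\gamma\big(n_x-\tfrac43t_0-5\eta a\big)>0,$$
provided that $5\eta<\sqrt{1-\delta/2}-\sqrt{1-\delta}$. Small perturbations of $u^+$ on $B'$ can be absorbed in $v^+$, so $u^+$ is an interior point. □

*Proof of Theorem 2-iii).* Since $w^{[0]}=0$, we have $u^{[1]}=z$, which lies in the detached trap of every site. Lemma 2-i) and ii) and Lemma 4 show by induction that, for all $k\ge1$, $u^{[k]}$ lies in these traps and $w^{[k]}$ is admissible. On the edges at each site, $2\beta(1-e_i^{[k]})^2\le1/12$. □

*Proof of Theorem 3-i).* Choose one of the two traps at each site, and let $\mathcal U$ be their intersection. It is compact. It is also nonempty, since it contains $z$ with its values at the attached sites replaced by those of $\bar u$.

Let $u$ minimize $J$ on $\mathcal U$. The weights associated with $\hat e(Du)$ are admissible, by Lemma 2 with $d=0$. The update $u^+$ is therefore interior to $\mathcal U$, and
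$$J(u^+)\le\Psi(u^+,\hat e(Du))\le\Psi(u,\hat e(Du))=J(u).$$
So $u^+$ is a local minimizer of $J$. Different choices of traps give disjoint sets $\mathcal U$, which proves the count. □

### 6.5 Proof of Theorem 3-ii)

Choose a pixel $x$ with $\kappa'-1$ contour edges. By symmetry, suppose that $\bar u\in\{0,h\}^{\mathbb V}$ and $\bar u_x=h$. Let $Z$ be the star formed by these edges, which has $\kappa'\in\{2,\dots,5\}$ pixels. The hypothesis on $\lambda$ means that $P\ge\sqrt{1+\delta}\,h/\kappa'$.

Let $u^\sharp$ equal $h/\kappa'$ on $Z$ and $\bar u$ elsewhere. Orient its contour set $K^\sharp$ so that its jumps are positive. They are then at least $h/5$. Modify $J$ by replacing $g(t)$ with

- $g(\max\{t,h/10\})$ on $K^\sharp$;
- $Pt/t_*$ for $|t|>t_*$ on the edges of the star.

We choose primitives that agree with $\varphi$ where $g$ is unchanged. The modified energy is $C^1$ and coercive. Let $u$ be a minimizer. It suffices to show that $Du>h/10$ on $K^\sharp$ and $|Du|<t_*$ on the star, since the two energies then coincide near $u$.

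By Lemma 1-i), the edges of $K^\sharp$ act as a source $\xi$ with $\|\xi\|_\infty\le4000b^4/h^3$. Put $\varepsilon=a+4000b^4/h^3$. Under (14) with $C_0$ large,
$$2\varepsilon+20t_*<(\sqrt{1+\delta}-1)h/5<h/20.\tag{21}$$
Apply the maximum principle on the components of $(\mathbb V,\mathbb E\setminus K^\sharp)$, one of which is $Z$. It gives $|u-\bar u|\le\varepsilon$ outside $Z$, and $-\varepsilon\le u\le h+\varepsilon$ on $Z$.

Write $\tilde g$ for the modified function on the star. At a leaf $y$, stationarity reads
$$\tilde g(u_x-u_y)=u_y-n_y-\xi_y.\tag{22}$$
The right side has absolute value at most $2h\le10P$, so $|u_x-u_y|\le10t_*$. Summing the stationarity equations over $Z$ shows that the mean of $u$ on $Z$ is within $\varepsilon$ of $h/\kappa'$. Hence $|u-h/\kappa'|\le\varepsilon+20t_*$ on $Z$.

Returning to (22) and using (21), we get $|\tilde g(u_x-u_y)|<P$, and thus $|u_x-u_y|<t_*$. The jumps on $K^\sharp$ are at least $h/5-2\varepsilon-20t_*>h/10$. So $u$ is a local minimizer of $J$. It is not exact, because $t_*<T$ for large $\beta$, and it is not global, by Theorem 2-i). □
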